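# Limits of Rescaled Independent Strategies in Large Colonel Blotto and Lottery Blotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to respect the budget in a Colonel Blotto game is to draw one number per battlefield independently and rescale the draws. Vu, Loiseau and Silva proved that one such profile, the independently uniform (IU) profile, has relative equilibrium error $\tilde O(n^{-1/2})$ on $n$ battlefields. We determine how far this method can go, for fixed budgets, values bounded away from zero and infinity, and large $n$. The IU error is $O(1/n)$, and every profile in which even one player rescales independent draws, from any distributions, has error $\Omega(1/n)$. In constant-sum games we find the optimal leading constant. With equal budgets and equal values, the best strategies of this kind concede $1/12+o(1)$ of a battlefield, whereas IU concedes $1/2+o(1)$.

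We also determine how well a single profile can serve both a Blotto game and its lottery version with parameter $R$. For the power form with large $R$, the best joint error has order $R^{-2}$. For the unbiased logit form, in constant-sum games with unequal budgets and $Cn\le R\le n^{3/2}$, it has order $(n/R)^2\ln^2(R/n)$, while every exact Blotto equilibrium has joint error $\Omega(n/R)$.

## 1. Introduction

The *Colonel Blotto game*, which goes back to Borel (1921), models competition on many fronts. Two players split fixed budgets among $n$ battlefields without seeing each other's choice, and each battlefield goes to whoever bids more on it. The battlefields may be markets, voters or targets in a network, so $n$ is often large. In the *Generalized Colonel Blotto* (GCB) game, the budgets may differ and each player has her own value for each battlefield.

Good play requires randomization, and the hard part is to correlate the bids so that they always fit the budget. Vu, Loiseau and Silva (2019), henceforth VLS, avoid this difficulty by drawing the bids independently from uniform-type distributions and then rescaling them. They show that these IU strategies have relative error $\tilde O(n^{-1/2})$. They also treat the *Generalized Lottery Blotto* (GLB) game, where the winner of a battlefield is random. For the power and logit rules with parameter $R$, they obtain error $\varepsilon$ when $n\gtrsim\varepsilon^{-2}\ln(1/\varepsilon)$ and $R\gtrsim n\varepsilon^{-1}\ln(1/\varepsilon)$.

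We ask whether these rates are the true ones, and whether other distributions could compensate for the rescaling or for the lottery. As in VLS, the budgets are fixed and all values lie in a fixed compact subinterval of $(0,\infty)$.

*The first contribution is a tight lower bound for the whole draw-and-rescale method.* IU has error $O(1/n)$. For large $n$, no choice of independent draws achieves a smaller order, even with different or heavy-tailed distributions on different battlefields. In constant-sum games we find the best guarantee of each player up to $o(1/n)$. The constant comes from an extremal problem for Gaussian smoothing, whose value we determine.

*The second contribution concerns the transfer from Blotto games to lottery games.* For the power form, IU has error at most $\varepsilon$ once $n\gtrsim1/\varepsilon$ and $R\gtrsim\varepsilon^{-1/2}$, so $R$ need not grow with $n$. For the unbiased logit form, IU with a minimum positive bid needs only $n\gtrsim1/\varepsilon$ and $R\gtrsim n\varepsilon^{-1/2}\ln(1/\varepsilon)$. When $n$ is large and the noise is small, we prove matching lower bounds in $R$ for arbitrary profiles that must perform well in both games. The logit lower bound assumes a constant-sum game with unequal budgets.

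### 1.1. Related Work

Roberson (2006) and Kovenock and Roberson (2021) use Lagrange multipliers to reduce the search for equilibrium marginals to all-pay auctions. Proposition 3.1 is a quantitative converse to their construction. Perchet, Rigollet and Le Gouic (2022) characterize when those marginals can be coupled within the budgets, which gives exact GCB equilibria in our setting for large $n$. Bichler and Ghosh (2026) sample such equilibria in linear time. Our results separate these couplings from every rescaling of independent draws. In the logit regime described in the abstract, we also show that every exact GCB equilibrium is outperformed by a rescaled profile.

Related constructions are used in the discrete game (Vu, Loiseau and Silva, 2018) and in games with favoritism (Vu and Loiseau, 2021). These works give upper bounds on the error. We know of no earlier lower bound for the method.

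Friedman (1958) solves the constant-sum lottery game with $R=1$. For a single prize, Baye, Kovenock and de Vries (1994), Alcalde and Dahm (2010) and Ewerhart (2017) show that contests with small noise can have exactly the payoffs of the all-pay auction. That phenomenon suggested our construction of a minimizer in Proposition 4.5.

### 1.2. Roadmap and Notation

Section 2 defines the games, and Section 3 describes their approximate equilibria. Sections 4 and 5 state the results for GCB and GLB games. All proofs are in the appendices.

We write $P$ for a player, $-P$ for her opponent, and $[n]=\{1,\dots,n\}$. The variable $N$ is standard normal, with distribution function (CDF) $\Phi$. Convergence in law is written $\Rightarrow$. Unless stated otherwise, positive constants such as $c,C,n_0,\varepsilon_0,R_0,h_0$ depend only on the parameters $X_A,X_B,\underline w,\bar w,\alpha$ defined below. The constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

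## 2. Games Formulation

### 2.1. The Generalized Colonel Blotto Game

Players A and B have budgets $0<X_A\le X_B$, and we put $t=X_A/X_B$. Player $P$ values battlefield $i\in[n]$ at $w_i^P$. Throughout the paper we assume
$$0<\underline w\le w_i^P\le\bar w\quad\text{for all }i,P.\tag{A0}$$
The normalized values $v_i^P=w_i^P/\sum_jw_j^P$ then satisfy $v_i^P\asymp1/n$. The game is *constant-sum* if $v_i^A=v_i^B=:v_i$ for all $i$.

A pure strategy of $P$ is a vector of nonnegative bids with sum at most $X_P$. The higher bid takes the whole battlefield. In a tie, A receives the share $\alpha\in[0,1]$ and B the rest. Under a mixed profile $\mathbf s$, let $Y_i^P$ be the bid of $P$ on battlefield $i$, let $F_i^P$ be its CDF, and let $\pi_i^P$ be her expected share. Her normalized payoff is $\Pi_P=\sum_iv_i^P\pi_i^P$.

**Definition 2.1.** Let $\mathrm{BR}_P$ be the supremum of $P$'s normalized payoffs against the strategy of $-P$. The *error* of $\mathbf s$ is
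$$\mathcal E=\mathcal E(\mathbf s)=\sum_{P}(\mathrm{BR}_P-\Pi_P).$$

VLS bound the larger of the two terms, which lies between $\mathcal E/2$ and $\mathcal E$.

### 2.2. Lottery Blotto Games with Ratio-form Contest Success Functions

Let $\alpha\in(0,1)$. If A bids $x$ and B bids $y$, the *power form* and the *logit form* give A the shares
$$\mu^R(x,y)=\frac{\alpha x^R}{\alpha x^R+(1-\alpha)y^R},\qquad \nu^R(x,y)=\frac{\alpha e^{Rx}}{\alpha e^{Rx}+(1-\alpha)e^{Ry}},$$
with $\mu^R(0,0)=\alpha$. Player B receives the rest. The rules are *unbiased* if $\alpha=1/2$. We write $\mathcal E_\mu$ and $\mathcal E_\nu$ for the errors in these games, and keep $\mathcal E$ for the GCB game with the same parameters.

## 3. Preliminaries

Given multipliers $\lambda_A,\lambda_B>0$, define
$$u_i^P=\frac{v_i^P}{\lambda_P},\qquad b_i=\min\{u_i^A,u_i^B\},\qquad q_i^P=\frac{b_i}{u_i^{-P}},\qquad m_i^P=\frac{q_i^Pb_i}{2}.$$
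Note that $\max\{q_i^A,q_i^B\}=1$. The *uniform-type distribution* of $P$ on battlefield $i$ is uniform on $[0,b_i]$ with probability $q_i^P$, and is $0$ otherwise. Its mean is $m_i^P$. The sum of the variances, relative to the squared budget, is
$$\sigma_P^2=X_P^{-2}\sum_ib_i^2\left(\frac{q_i^P}3-\frac{(q_i^P)^2}4\right).$$
If $\lambda_A,\lambda_B\asymp1$, then $q_i^P\asymp1$ and $u_i^P,b_i,\sigma_P^2\asymp1/n$.

Call the multipliers *balanced* if $\sum_im_i^P=X_P$ for both players. These are the pairs $(\lambda_A^*,\lambda_B^*)$ of VLS. We use two known facts.

**(F1)** Balanced multipliers exist (Kovenock and Roberson, 2021). Under (A0), they satisfy $\lambda_A,\lambda_B\asymp1$ (VLS, Section 3).

**(F2)** If balanced multipliers satisfy $\max_ib_i\le X_A$, some GCB equilibrium has the corresponding uniform-type marginals (Perchet et al., 2022, Proposition 4 and Theorem 5). By (F1), this applies for $n\ge n_0$.

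The next result shows that every profile with small error has nearly uniform-type marginals. Given also numbers $p_i^P\in[0,1]$, put
$$\ell_i^P(x)=1-p_i^P+\frac{x}{u_i^{-P}},\quad L_i^P=\min\{1,\ell_i^P\},\quad \beta_i^P=p_i^Pu_i^{-P},\quad d_i^P=\int_0^\infty(L_i^P-F_i^P),$$
$$g_i=(1-p_i^A)(1-p_i^B)+\frac{(\beta_i^A-\beta_i^B)^2}{2u_i^Au_i^B}+\frac{d_i^A}{u_i^A}+\frac{d_i^B}{u_i^B}.$$
Thus $L_i^P$ is a CDF with a corner at $\beta_i^P$, and $d_i^P$ is the area between it and the actual marginal.

**Proposition 3.1.** *Assume (A0), $n\ge n_0$ and $\mathcal E(\mathbf s)\le\varepsilon_0$. There are $\lambda_A,\lambda_B\asymp1$ and $p_i^P\in[0,1]$ such that $F_i^P\le L_i^P$ on $[0,\infty)$ and*
$$\sum_i\min\{v_i^A,v_i^B\}\,g_i+\sum_P\lambda_P\Big(X_P-\sum_i\mathbb EY_i^P\Big)\le\Big(1+\frac Cn\Big)\mathcal E.\tag{3.1}$$
*Moreover,*
$$\sum_ig_i\le Cn\mathcal E,\qquad d_i^P\le\frac{Cg_i}n,\qquad|\beta_i^P-b_i|\le\frac{C\sqrt{g_i}}n,\tag{3.2}$$
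$$\Big|\sum_im_i^P-X_P\Big|\le C\sqrt{\mathcal E},\qquad\sum_i\beta_i^P\ge2X_B-C\sqrt{\mathcal E}.\tag{3.3}$$

The loss in (3.1) is multiplicative. An additive loss of one battlefield would hide the effects that we want to measure.

In a constant-sum game, $q_i^P$ and $b_i/v_i$ do not depend on $i$. Hence (3.3) and $\max_Pq_i^P=1$ give
$$(q_i^A,\;q_i^B,\;b_i/v_i)=(t,\;1,\;2X_B)+O(\sqrt{\mathcal E}).\tag{3.4}$$
For balanced multipliers, (3.4) holds without the error term, and $\lambda_AX_A=\lambda_BX_B=t/2$.

## 4. Rescaled Strategies in the Generalized Colonel Blotto Game

### 4.1. The Rescaled Independent Strategies

**Definition 4.1.** A strategy of $P$ is *rescaled independent* (RI) if there are independent random variables $Z_1,\dots,Z_n$ in $[0,\infty)$ such that
$$Y_i^P=X_PZ_i/S,\qquad S=\textstyle\sum_jZ_j.$$
All bids are zero when $S=0$.

In an *IU profile*, both players draw from the uniform-type distributions of one balanced pair. For $\delta\in[0,1]$, the RI profile $\mathrm{IU}_\delta$ replaces each positive IU draw $Z_i$ by $\max\{Z_i,\delta b_i\}$ before rescaling. Thus $\mathrm{IU}_0=\mathrm{IU}$.

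### 4.2. The Optimal Order of the Error

**Theorem 4.2.** *Consider GCB games satisfying (A0).*

*(i) Every IU profile has $\mathcal E\le C/n$.*

*(ii) If $n\ge n_0$, every profile in which at least one player uses an RI strategy has $\mathcal E\ge c/n$.*

In unnormalized payoffs, the gain from deviating against IU therefore stays bounded as $n$ grows. No choice of distributions makes the unnormalized error vanish. In particular, no RI strategy belongs to an equilibrium of a large game.

### 4.3. The Optimal Constant in Constant-sum Games

In a large constant-sum game, the equilibrium payoffs are $t/2$ for A and $1-t/2$ for B. Let $\Gamma_P$ be the supremum of the payoffs that $P$ can guarantee with an RI strategy against an unrestricted opponent. Write $\|v\|^2=\sum_iv_i^2\asymp1/n$.

**Theorem 4.3.** *For fixed budgets, uniformly over constant-sum games satisfying (A0), as $n\to\infty$,*
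$$\Gamma_A=\frac t2-\frac{4-3t}{12}\|v\|^2+o(1/n),\qquad\Gamma_B=1-\frac t2-\frac t{12}\|v\|^2+o(1/n).$$

**Corollary 4.4.** *Suppose that the budgets are equal and all values are equal. The expected number of battlefields that an opponent can win against IU has supremum $n/2+1/2+o(1)$. The infimum of this quantity over all RI strategies is $n/2+1/12+o(1)$.*

Here is the intuition. Rescaling multiplies each draw by a nearly Gaussian factor with standard deviation $\sigma_P$. This barely affects the linear part of a uniform-type CDF, but it rounds off the corner. A player can reshape her draws near the corner, provided that the smoothed CDF stays below the line. Magnifying the corner by $1/\sigma_P$ gives the following problem.

Let $G_0(z)=\min\{z,0\}$ and $TG(z)=\mathbb EG(z+N)$. Call $G:\mathbb R\to(-\infty,0]$ *admissible* if it is nondecreasing, right-continuous, and $-\infty<TG(z)\le z$ for all $z$. Then $TG\le G_0$, and we define
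$$D(G)=\int_{\mathbb R}(G_0-TG).$$

**Proposition 4.5.** *The minimum of $D$ over admissible functions is $1/4$.*

The unmodified corner has $D(G_0)=1/2$, so reshaping removes exactly half of the smoothing loss. IU has a further loss because each draw appears in its own normalizing sum. Our construction cancels that loss.

## 5. Transfer to Generalized Lottery Blotto Games

The approach of VLS uses one profile in both games. We call the sum of its two errors the *joint error*. The lower bounds below allow arbitrary correlations between a player's bids. They do not restrict profiles designed for the lottery game alone.

### 5.1. The Power Form

**Theorem 5.1.** *Assume (A0), $\alpha\in(0,1)$ and $n\ge n_0$.*

*(i) For $R\ge2$, every IU profile has $\mathcal E_\mu\le C(1/n+1/R^2)$, and the equilibria in (F2) have $\mathcal E_\mu\le C/R^2$.*

*(ii) For $R\ge R_0$, every profile has $\mathcal E+\mathcal E_\mu\ge c/R^2$.*

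### 5.2. The Logit Form

Typical bids have order $1/n$, so the relevant noise level is $h=n/R$.

**Theorem 5.2.** *Assume (A0), $\alpha=1/2$, $n\ge n_0$ and $h\le h_0$.*

*(i) Every IU profile has $\mathcal E_\nu\le C(1/n+h)$. For a suitable constant $C_0$ and $\delta=C_0h\ln(1/h)$, every $\mathrm{IU}_\delta$ profile has*
$$\mathcal E+\mathcal E_\nu\le C\big(1/n+h^2\ln^2(1/h)\big).$$

*(ii) Suppose also that the game is constant-sum and $X_A<X_B$. Then every profile has*
$$\mathcal E+\mathcal E_\nu\ge c\,h^2\ln^2(1/h),$$
*and every profile with $\mathcal E\le h^2$ has $\mathcal E_\nu\ge ch$.*

In the setting of (ii), the bounds on the joint error match when $R\le n^{3/2}$. The last statement covers every exact GCB equilibrium, and it covers IU when $R\le cn^{3/2}$. These profiles do badly because a zero bid sometimes beats a very small bid. The minimum bid in $\mathrm{IU}_\delta$ makes this unlikely.

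## 6. Conclusion

Under (A0), rescaling independent draws achieves error of order $1/n$ and no better, with an explicit optimal constant in constant-sum games. We leave open the optimal constant in other GCB games and the joint error for the biased logit rule. Our minimizer of $D$ comes from a minimax argument, and we do not know a closed form for it.

## Appendix A. Proof of Proposition 3.1

Constructions given for A are made in the same way for B.

*Step 1: Choose the multipliers.* For $\lambda>0$, let
$$\Lambda(\lambda)=\lambda X_A+\sum_i\max_{x\ge0}\big(v_i^AF_i^B(x)-\lambda x\big).$$
Each maximum is attained, because CDFs are upper semicontinuous. Let $x_i^-\le x_i^+\le v_i^A/\lambda$ be the extreme maximizers. The function $\Lambda$ is convex, with right derivative $X_A-\sum x_i^-$ and left derivative $X_A-\sum x_i^+$.

Let $\lambda_A$ minimize $\Lambda$ on $[1/n,\infty)$, and write the $i$th maximum as $v_i^A(1-p_i^B)$. Then $p_i^B\in[0,1]$, $F_i^B\le L_i^B$, and
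$$\mathrm{BR}_A\le\Lambda_A:=\lambda_AX_A+\sum_iv_i^A(1-p_i^B).\tag{A.1}$$

We now round in the manner of the Shapley–Folkman lemma, to get maximizers $x_i$ with
$$\Delta:=X_A-\sum_ix_i\ge0,\qquad\lambda_A\Delta\le C/n.$$
If $\lambda_A=1/n$, take $x_i=x_i^-$. Otherwise $\sum x_i^-\le X_A\le\sum x_i^+$, and we switch from $x_i^-$ to $x_i^+$ one index at a time while the budget allows.

By giving up at most one battlefield, A can bid strictly above $x_i$ on all the others, where she then earns at least $F_i^B(x_i)=\ell_i^B(x_i)$. Thus $\mathrm{BR}_A\ge\Lambda_A-C/n$, and
$$\mathcal E':=\sum_P(\Lambda_P-\Pi_P)\le\mathcal E+C/n.$$
We may therefore assume that $\mathcal E'$ is below any given constant.

Put $r_i^P=\ell_i^{-P}(\mathbb EY_i^P)-\pi_i^P\ge0$. Then
$$\Lambda_P-\Pi_P=\sum_iv_i^Pr_i^P+\lambda_P\Big(X_P-\sum_i\mathbb EY_i^P\Big).$$
We also have
$$\mathbb EY_i^P=\frac{(\beta_i^P)^2}{2u_i^{-P}}+d_i^P,\qquad\pi_i^A+\pi_i^B=1,\qquad p_i^Ap_i^B=\frac{\beta_i^A\beta_i^B}{u_i^Au_i^B}.\tag{A.2}$$
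Substitution gives $r_i^A+r_i^B=g_i$. So the left side of (3.1) is at most $\mathcal E'$, and $\sum g_i\le Cn\mathcal E'$.

*Step 2: Bound the multipliers.* Since $\lambda_PX_P\le\Lambda_P\le1+C/n$, both multipliers are at most $C$.

At least half of the battlefields have $g_i\le1/4$. On these, some $p_i^P\ge1/2$, so $\mathbb EY_i^A+\mathbb EY_i^B\ge b_i/8$. Summing gives $\max_P\lambda_P\ge c$. Suppose that the maximum is $\lambda_B$, the other case being symmetric. By (A.2) and $\beta_i^A\le u_i^B$,
$$\mathbb EY_i^B\le\frac{(\beta_i^A)^2+(\beta_i^A-\beta_i^B)^2}{u_i^A}+d_i^B\le\frac{(u_i^B)^2}{u_i^A}+2u_i^Bg_i.$$
Summing gives $X_B-C\mathcal E'\le C\lambda_A+C\mathcal E'$, so $\lambda_A\ge c$.

Next, $\min_P\beta_i^P\le b_i$. Some $p_i^P\ge1-\sqrt{g_i}$, so $\max_P\beta_i^P\ge(1-\sqrt{g_i})b_i$. Also $|\beta_i^A-\beta_i^B|\le C\sqrt{g_i}/n$. This proves (3.2) with $\mathcal E'$ in place of $\mathcal E$.

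By (A.2), $|\mathbb EY_i^P-m_i^P|\le d_i^P+|\beta_i^P-b_i|$. The Cauchy–Schwarz inequality and $b_i\ge2m_i^B$ now give (3.3), again with $\mathcal E'$.

*Step 3: Remove the additive loss.* We have $0\le x_i\le\beta_i^B\le C/n$ and $\Delta\le C/n$. By (3.3), both $\sum x_i$ and $\sum(\beta_i^B-x_i)$ exceed $X_A/2$. Hence, for some $c_1>0$, at least $c_1n$ indices have $x_i\ge c_1/n$, and at least $c_1n$ have $\beta_i^B-x_i\ge c_1/n$.

Fix a constant integer $k\ge2$ with $\Delta/k\le c_1/(2n)$. By Markov's inequality, we can select one index of the first kind and $k$ others of the second kind, all with $g_i\le C\mathcal E'$.

Let $U$ be uniform on $(0,c_1/n)$ and let $0<\eta<1/2$. Lower the first selected bid by $U$. Raise each of the other $k$ by $(\Delta+(1-\eta)U)/k$. Spread $\eta U$ over the unselected battlefields.

Each unselected battlefield yields at least $\ell_i^B(x_i)$. Each selected bid has density at most $Cn$ and lies in $[0,\beta_i^B]$. Its expected share falls short of the expectation of $\ell_i^B$ by at most $Cnd_i^B\le C\mathcal E'$. Letting $\eta\to0$ gives $\mathrm{BR}_A\ge\Lambda_A-C\mathcal E'/n$.

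Therefore $\mathcal E'\le\mathcal E+C\mathcal E'/n$, so $\mathcal E'\le(1+C/n)\mathcal E$ for large $n$. ∎

## Appendix B. Proof of Theorem 4.2

The theorem follows from three lemmas. The first two use balanced multipliers, and the third uses those of Proposition 3.1.

**Lemma B1.** *For $n\ge n_0$, the marginals of $\mathrm{IU}_\delta$ satisfy*
$$F_i^P(x)\le1-q_i^P+x/u_i^{-P}+C(1/n+\delta^2)\quad(x\ge0),\qquad\mathbb EY_i^P\le m_i^P+C/n^2.$$
*Moreover, $F_i^P(x)=1-q_i^P$ for $0\le x<c\delta/n$.*

**Lemma B2.** *Consider a profile in any game of Section 2. Let $\varepsilon\ge0$ and $0\le a_A,a_B\le C$. Suppose, for all $i,P$, that $\mathbb EY_i^P\le m_i^P+\varepsilon/n$ and that every bid $x$ of $P$ on battlefield $i$ earns a share of at most $1-q_i^{-P}+a_Px/u_i^P+\varepsilon$. Then the error is at most $C(\varepsilon+|a_A+a_B-2|)$.*

**Lemma B3.** *Consider a sequence of GCB games and profiles with $n\to\infty$ and $\mathcal E=O(1/n)$, in which $P$ uses an RI strategy. If $i=i_n$ satisfies $g_i=O(1/n)$, then*
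$$\liminf\frac{d_i^P}{p_i^P\beta_i^P\sigma_P^2}\ge\frac14.$$

Result (i) follows from Lemmas B1 and B2 with $\delta=0$ and $a_A=a_B=1$. It is trivial for $n<n_0$.

For (ii), take a sequence with $n\to\infty$ and $\mathcal E=O(1/n)$ in which the players in a nonempty set $\mathcal R$ use RI strategies. If $g_i=O(1/n)$, then (3.2) gives $p_i^P\beta_i^P/u_i^P=(1+o(1))q_i^Aq_i^B$. Lemma B3 then gives
$$g_i\ge\big(\tfrac14-o(1)\big)\,q_i^Aq_i^B\sum_{P\in\mathcal R}\sigma_P^2.$$
This holds uniformly over all $i$, because any violating sequence of indices would have $g_i=O(1/n)$. By (3.1),
$$\mathcal E\ge\big(\tfrac14-o(1)\big)\Big(\sum_{P\in\mathcal R}\sigma_P^2\Big)\sum_i\min\{v_i^A,v_i^B\}\,q_i^Aq_i^B.\tag{B.1}$$
The right side is at least $c/n$. So there is no such sequence with $n\mathcal E\to0$, which proves (ii). ∎

### B.1. Proof of Lemma B1

Drop the index $P$. The draw $Z_i$ has mean $(1+\delta^2)m_i$, and its CDF is at most $1-q_i+q_ix/b_i$. Put $\bar X=\mathbb ES=(1+\delta^2)X$. For $x<b_i$, independence gives
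$$F_i(x)=\mathbb P\Big(Z_i\le\frac{x(S-Z_i)}{X-x}\Big)\le1-q_i+\frac{q_ix}{b_i}\cdot\frac{\bar X}{X-x}.$$
This implies the first bound, which is trivial for $x\ge b_i$.

With $r=S/\bar X$, we have
$$Y_i=(X/\bar X)\,Z_i(2-r)+Y_i(1-r)^2.$$
The first term has mean at most $m_i$, since $\mathrm{Cov}(Z_i,S)\ge0$. For the second, $\mathbb E(1-r)^2\le C/n$, and $Y_i\le2b_i$ when $r\ge1/2$. Hoeffding's inequality gives $\mathbb P(r<1/2)\le e^{-cn}$. So the second term has mean at most $C/n^2$.

Finally, a bid is positive with probability $q_i$, and it is then at least $X\delta b_i/\sum_jb_j$. ∎

### B.2. Proof of Lemma B2

For a large enough $C$, the numbers
$$r_i^P=1-q_i^{-P}+a_Pm_i^P/u_i^P+C\varepsilon-\pi_i^P$$
are nonnegative. Since $\sum_im_i^P=X_P$ and $v_i^P/u_i^P=\lambda_P$, we have $\mathrm{BR}_P-\Pi_P\le\sum_iv_i^Pr_i^P$.

Now $m_i^P/u_i^P=q_i^Aq_i^B/2$ and $(1-q_i^A)(1-q_i^B)=0$. Therefore
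$$r_i^A+r_i^B=\tfrac12q_i^Aq_i^B(a_A+a_B-2)+2C\varepsilon,$$
which bounds each $r_i^P$. ∎

### B.3. Proof of Lemma B3

We use a compactness lemma, in which all data depend on an index $k\to\infty$.

**Lemma B4.** *Let $\sigma>0$ and $\kappa\in[0,1)$ tend to $0$, and let $p\in(0,1]$ stay bounded away from $0$. Let $F$ be a CDF on $[0,\infty)$ with $F(y)\le L(y):=\min\{1,1-p+py\}$. Suppose that*
$$F(y(z))=\mathbb P(U\le z+\xi)\quad\text{for all }z\in\mathbb R,\qquad y(z):=\frac{e^{\sigma z}}{1-\kappa+\kappa e^{\sigma z}},$$
*where $U,\xi$ are independent with values in $[-\infty,\infty)$. Suppose also that $\mathbb E\min\{\xi^2,\sigma^{-2}\}=O(1)$ and $\xi\Rightarrow M+N$, with $M$ real-valued and independent of $N$. If*
$$D_k=\frac1{p\sigma^2}\int_0^\infty(L-F)$$
*is bounded, then some admissible $G$ has $D(G)\le\liminf D_k$.*

We drop the index $P$ and work along a subsequence that attains the lower limit in Lemma B3.

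*Step 1: The normalizing sum concentrates.* We have $Y_j^2\le\beta_jY_j+X(Y_j-\beta_j)_+$ and $\mathbb E(Y_j-\beta_j)_+\le d_j$. By (3.2),
$$\sum_j\mathbb EY_j^2=O(1/n).$$

By (3.1), $\mathbb P(S=0)=O(1/n)$. Let $f(x)=x/(x+X)$. Multiplying all draws by a positive constant does not change the strategy, so we may assume $\mathbb Ef(S)=1/2$.

Note that $0\le f(S)-f(S-Z_j)\le Y_j/X$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$\mathrm{Var}f(S)\le\sum_j\mathbb E\big(f(S)-f(S-Z_j)\big)^2=O(1/n).$$
In particular, $S/X\to1$ in probability.

Put $S'=S-Z_i$ and $\xi=\sigma^{-1}\ln(S'/X)$. Then $2f(S')-1=\tanh(\sigma\xi/2)$ has second moment $O(1/n)=O(\sigma^2)$. Thus $\mathbb E\min\{\xi^2,\sigma^{-2}\}=O(1)$.

*Step 2: The fluctuation has a Gaussian component.* Let $\mathcal J=\{j\ne i:g_j\le n^{-1/2}\}$. By (3.2), it omits $O(\sqrt n)$ indices. Uniformly for $j\in\mathcal J$, (3.2) also shows that the CDF of $Y_j/b_j$ is within $o(1)$ of $\min\{1,1-q_j+q_jy\}$ in $L^1[0,\infty)$. Since $Z_j=Y_jS/X$, the law of $Z_j/b_j$ is uniformly close to the same distribution in the Lévy metric. Therefore, uniformly on $\mathcal J$,
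$$\mathbb P(Z_j>2b_j)\to0,\qquad\mathrm{Var}(Z_j\mid Z_j\le2b_j)=b_j^2\big(q_j/3-q_j^2/4+o(1)\big).$$

Let $\mathcal F$ be generated by the $Z_j$ with $j\notin\mathcal J$ and the $Z_j\mathbf 1_{\{Z_j>2b_j\}}$ with $j\in\mathcal J$. Given $\mathcal F$, the unrevealed draws are independent and bounded by $C/n$. The fraction of revealed draws tends to $0$ in probability. Hence the conditional variance of $S'/(\sigma X)$ tends to $1$ in probability.

Write $(S'-X)/(\sigma X)=M_n+N_n$, where $M_n$ is the conditional mean. By the Berry–Esseen theorem, the conditional CDF of $N_n$ converges uniformly to $\Phi$, in probability. By Step 1, $M_n+N_n$ is tight, and its difference from $\xi$ tends to $0$ in probability. So $M_n$ is tight. Along a subsequence, $\xi\Rightarrow M+N$ with $M$ independent of $N$.

*Step 3: Conclusion.* Apply Lemma B4 with
$$F(y)=F_i(\beta_iy),\qquad p=p_i,\qquad\kappa=\beta_i/X,\qquad U=\sigma^{-1}\ln\big((1-\kappa)Z_i/\beta_i\big).$$
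For $0<x<X$, the event $Y_i\le x$ equals the event $Z_i\le S'x/(X-x)$, also when $S=0$. At $x=\beta_iy(z)$, this is the event $U\le z+\xi$.

By (3.2), $p_i\ge c$ and $D_k=d_i/(p_i\beta_i\sigma^2)$ is bounded. Lemma B4 and Proposition 4.5 finish the proof. ∎

### B.4. Proof of Lemma B4

Here constants may depend on the sequence. Pass to a subsequence that attains $\liminf D_k$, and define
$$K_k(z)=\frac{\mathbb P(U\le z)-1}{p\sigma},\qquad H_k(z)=\frac{F(y(z))-1}{p\sigma},\qquad\bar H_k(z)=\frac{L(y(z))-1}{p\sigma}.$$
Then $H_k(z)=\mathbb EK_k(z+\xi)\le\bar H_k(z)$. Since $y(0)=1$ and $y'=\sigma y(1-\kappa y)$, we have $|\bar H_k(z)|\le|z|$. Also $\bar H_k\to G_0$ and $y'/\sigma\to1$ pointwise.

For $y\ge\sigma$, monotonicity gives
$$1-F(y)\le\frac1\sigma\int_{y-\sigma}^y(1-F)\le1-L(y)+p\sigma(1+D_k).$$
For $y<\sigma\le1/2$, we have $1-F(y)\le(2/p)(1-L(y))$. Hence $|H_k(z)|\le C(1+|z|)$.

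Choose $a$ with $\mathbb P(\xi\le a)\ge1/2$ for large $k$. Then $|K_k(z+a)|\le2|H_k(z)|$, so
$$|K_k(z)|\le C\min\{1+|z|,\,1/\sigma\}.$$
By Helly's theorem, along a subsequence $K_k$ converges to a nondecreasing $K\le0$ at all continuity points of $K$. Since $M+N$ has no atoms, $K_k(z+\xi)\Rightarrow K(z+M+N)$. These variables are bounded in $L^2$, so their means converge.

Thus $H_k\to TG$, where $G$ is the right-continuous version of $z\mapsto\mathbb EK(z+M)$. As $TG$ is finite and $G\le0$ is monotone, $G$ is finite. It is admissible because $TG\le G_0$. Finally,
$$D_k\ge\int_{\mathbb R}(\bar H_k-H_k)\,\frac{y'}\sigma\,dz,$$
and Fatou's lemma gives $D(G)\le\liminf D_k$. ∎

### B.5. Proof of Proposition 4.5

In Steps 1 and 2, $G$ is admissible with $D(G)<\infty$, and constants may depend on $G$.

*Step 1: Behavior at infinity.* Let $\chi=G_0-TG\ge0$. For $z'<z$, monotonicity of $TG$ gives $\chi(z')\ge\chi(z)-(z-z')$. So $\chi(z)^2/2\le\int_{z-\chi(z)}^z\chi$. Hence $\chi$ is bounded and tends to $0$ at $\pm\infty$. Since $|G|\le2|TG|$, the function $G$ vanishes at $+\infty$ and is integrable there.

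Next,
$$\mathbb P(|N|\le1)\,\big(G(z+1)-G(z-1)\big)\le TG(z+2)-TG(z-2)\le C.$$
So $G$ has bounded increments on unit intervals. It follows that $G-TG$, and hence $G-G_0$, is bounded.

We now use the Wiener–Pitt Tauberian argument. As $a\to-\infty$, any Helly limit $G_\infty$ of $z\mapsto G(a+z)-a$ differs from the identity by a bounded function $\psi$ with $T\psi=0$. The Gaussian Fourier transform has no zeros, so Wiener's theorem gives $\psi=0$ almost everywhere. By monotonicity, $G_\infty$ is the identity. Therefore $G(a)-a\to0$.

A direct computation gives $\int(G_0-TG_0)=\mathbb E(N_+)^2=1/2$. Also,
$$\int_a^\infty T(G-G_0)=\mathbb E\int_{a+N}^\infty(G-G_0)=\int_a^\infty(G-G_0)+o(1).$$
Consequently,
$$\lim_{a\to-\infty}\int_a^\infty(G-G_0)=\tfrac12-D(G).\tag{B.2}$$

*Step 2: The lower bound.* We integrate the constraint $TG(z)\le z$ against the measure $dG$. Note that $TG(z)=-\int\Phi(y-z)\,dG(y)$. Since $\Phi(r)+\Phi(-r)=1$, for $a<0$ we get
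$$\int_{(a,\infty)}TG\,dG=-\tfrac12G(a)^2-I(a),\qquad I(a):=\iint_{y\le a<z}\Phi(y-z)\,dG(y)\,dG(z).$$
By Step 1, the measure $dG$, recentered at $a$, converges vaguely to Lebesgue measure and has uniformly bounded mass on unit intervals. Hence $I(a)\to\int_0^\infty r\Phi(-r)\,dr=1/4$.

We also have $\int_{(a,\infty)}z\,dG=-aG(a)-\int_a^\infty G$ and $\int_a^\infty G_0=-a^2/2$. Combining these,
$$0\le\int_{(a,\infty)}(z-TG)\,dG=\tfrac12(G(a)-a)^2-\int_a^\infty(G-G_0)+I(a).$$
By (B.2), the right side tends to $D(G)-1/4$.

*Step 3: Attainment.* Fix a small $\sigma>0$. Consider the game in which each player chooses a law on $[\sigma^3,10]$ with mean at most $1$, and $Y'$ earns $\mathbb E\Phi(\sigma^{-1}\ln(Y'/Y))$ against $Y$. The strategy sets are compact and convex, and the payoff is continuous and bilinear. By the minimax theorem (Sion, 1958) and symmetry, some $Y$ holds every opponent to $1/2$.

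Let $F$ be the CDF of $Ye^{-\sigma N}$, with $N$ independent of $Y$. Then $Y'$ earns $\mathbb EF(Y')$. The concave envelope of $F$ on $[\sigma^3,10]$ is nondecreasing and is at most $1/2$ at $1$. A supporting line at $1$ gives $\lambda\ge0$ with $F(x)\le1/2+\lambda(x-1)$ on that interval. By monotonicity,
$$F(x)\le1-p+\lambda x\quad\text{on }[0,10],\qquad p:=\tfrac12+\lambda(1-\sigma^3)\in[\tfrac12,1].$$

We have $\int_0^\infty(1-F)\le e^{\sigma^2/2}<2$. If $10\lambda\le p$, this integral would be at least $5p>2$. Hence $\lambda>0$ and $\beta:=p/\lambda<10$, so $F(x)\le\min\{1,1-p+\lambda x\}$ for all $x\ge0$.

By the AM–GM inequality, $p\beta=p^2/\lambda\ge2(1-\sigma^3)$. The area between the two functions is therefore at most
$$e^{\sigma^2/2}-p\beta/2\le\sigma^2/2+O(\sigma^3).$$
Let $\sigma\to0$ and apply Lemma B4 to $y\mapsto F(\beta y)$, with $\kappa=0$, $\xi=N$ and $U=\sigma^{-1}\ln(Y/\beta)$. Here $D_k$ is the area divided by $p\beta\sigma^2$, so $D_k\le1/4+O(\sigma)$. We obtain an admissible $G$ with $D(G)\le1/4$. ∎

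## Appendix C. Proof of Theorem 4.3 and Corollary 4.4

For balanced multipliers in a constant-sum game, (3.4) gives
$$\frac{t\sigma_A^2}4=\frac{4-3t}{12}\|v\|^2,\qquad\frac{t\sigma_B^2}4=\frac t{12}\|v\|^2.\tag{C.1}$$
We must show that the optimal loss of $P$, relative to her equilibrium payoff, is $t\sigma_P^2/4+o(1/n)$. We need a near-minimizer of $D$ that tolerates slightly non-Gaussian noise.

**Lemma C1.** *For each $\eta\in(0,1/4)$, there are $a_1,c_1>0$ and a nondecreasing right-continuous $G\le0$ such that:*

- *$G(z)=0$ for $z\ge a_1$, and $G(z)=z-c_1e^z$ for $z\le-a_1$;*
- *$TG(z)<z$ for all $z\le0$;*
- *$J:=\int(G-G_0)\ge1/4-\eta$.*

Fix $\eta$ and this $G$. In Steps 1 and 2 the multipliers are balanced, constants may depend on $\eta$, and we drop the index $P$.

*Step 1: The draws.* Let $V_1,\dots,V_n$ be independent and nonnegative, with CDFs
$$\Psi_j(y)=\big[1+q_j\sigma\,G((y-1)/\sigma)\big]_+\qquad(y\ge0).$$
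For large $n$, we have $V_j\le2$. Since $|G(z)-G_0(z)|\le Ce^{-|z|}$, taking the positive part changes the bracket by $O(e^{-1/(2\sigma)})=O(n^{-3})$. Integration gives
$$\mathbb EV_j=q_j\big(\tfrac12-J\sigma^2\big)+O(n^{-3}),\qquad\mathbb EV_j^2=q_j/3+O(1/n).$$

Use the RI strategy with draws
$$Z_j=b_jV_j\,\frac{X-m_j}{X-b_jV_j}=b_jV_j+\frac{b_jV_j(b_jV_j-m_j)}X+O(n^{-3}).$$
Then
$$\mathbb EZ_j=m_j(1-2J\sigma^2)+b_j^2(q_j/3-q_j^2/4)/X+O(n^{-3}).$$
Fix $i$ and put $\rho=\sum_{j\ne i}Z_j/(X-m_i)$. It follows that
$$0\le\rho\le C,\qquad\mathbb E\rho=1+(1-2J)\sigma^2+O(n^{-2}),\qquad\mathrm{Var}\,\rho=(1+o(1))\sigma^2.$$

*Step 2: The marginals.* For $0\le x\le b_i$, rearranging shows that
$$Y_i\le x\iff b_iV_i\le x\omega,\qquad\omega:=\frac{\rho}{1+(x/X)(\rho-1)}.$$
Here $|\omega-\rho|\le C|\rho-1|/n\le C/n$. In particular, $\mathbb E\omega=\mathbb E\rho+O(n^{-3/2})$. Define
$$z=\frac{x\,\mathbb E\omega/b_i-1}\sigma,\qquad\xi=\frac x{b_i}\cdot\frac{\omega-\mathbb E\omega}\sigma.$$
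Then $F_i(x)\le1+q_i\sigma\,\mathbb EG(z+\xi)+O(n^{-3})$. Moreover, $\mathbb E\xi=0$, and Hoeffding's inequality for $\rho$ gives $\mathbb Ee^{2|\xi|}\le C$.

We claim that $\mathbb EG(z+\xi)\le z$ for large $n$, for all $i$ and all $x\in[0,b_i]$. This is trivial when $z\ge0$.

For all real $y$, we have $G(y)-y\le-c_1e^y+Ce^{2y}$. Jensen's inequality then gives
$$\mathbb EG(z+\xi)-z\le-c_1e^z+Ce^{2z}.$$
This is negative for $z\le-z_0$, where $z_0$ is a constant.

Suppose that the claim fails along a sequence with $n\to\infty$ and $z\in[-z_0,0]$. We may assume $z\to z_\infty$. Then $x/b_i\to1$, so $\xi\Rightarrow N$ by the central limit theorem. Uniform integrability gives $\mathbb EG(z+\xi)\to TG(z_\infty)<z_\infty$, a contradiction.

The claim and $1-2J\le1/2+2\eta$ yield
$$F_i^P(x)\le1-q_i^P+\big(1+(\tfrac12+2\eta)\sigma_P^2\big)\frac{x}{u_i^{-P}}+O(n^{-3/2}).$$
This is trivially true for $x>b_i$ as well. Multiply by $v_i$, sum over any feasible bids of $-P$, and use $\lambda_{-P}X_{-P}=t/2$. The loss of $P$ is at most $(1/4+\eta)t\sigma_P^2+O(n^{-3/2})$. Since $\eta$ is arbitrary, both formulas of Theorem 4.3 hold with "$\ge$".

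*Step 3: Optimality.* Along any sequence of games with $n\to\infty$, choose RI strategies whose guarantees are within $n^{-2}$ of $\Gamma_A$ and $\Gamma_B$. By Step 2, their profile has
$$\mathcal E=1-\Gamma_A-\Gamma_B+O(n^{-2})=O(1/n).$$
By (3.4), the multipliers of Proposition 3.1 satisfy $q_i^Aq_i^B\to t$, and (C.1) holds for them up to $o(1/n)$. So (B.1) gives
$$1-\Gamma_A-\Gamma_B\ge\frac{4-3t}{12}\|v\|^2+\frac t{12}\|v\|^2-o(1/n).$$
Together with the two lower bounds from Step 2, this forces equality in both formulas. ∎

### C.1. Proof of Lemma C1

Let $G^*$ be admissible with $D(G^*)=1/4$, and put $\psi(z)=G^*(z)-z$. For $a<0$, define $G_a=G^*$ on $[a,\infty)$ and $G_a(z)=\min\{z,G^*(a)\}$ for $z<a$. By Section B.5, as $a\to-\infty$,
$$\int(G_a-G_0)\to\tfrac14,\qquad\epsilon(a):=\int|\psi(y)|e^{-|y-a|}\,dy\to0.$$

Since $T\psi\le0$,
$$TG_a(z)-z\le\mathbb E[\psi(z+N);\,z+N\ge a]\le\mathbb E[|\psi(z+N)|;\,z+N<a].$$
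Use the first bound for $z<a$ and the second for $z\ge a$. In each case, $a$ lies between $z$ and $z+N$. The normal density at $r$ is at most $e^{-|r|}$, so
$$TG_a(z)\le z+\epsilon(a)e^{-|z-a|}.$$

The function $Q_a(z)=\min\{0,\,z-e^{-|z-a|}\}$ is nondecreasing. It satisfies
$$TQ_a(z)\le z-e^{-|z-a|}\,\mathbb Ee^{-|N|},\qquad\int(Q_a-G_0)\ge-2.$$
Put $\tilde G=(1-\eta/4)G_a+(\eta/4)Q_a$, with $a$ sufficiently negative. Then $\int(\tilde G-G_0)\ge1/4-\eta$. Also, for some $c'>0$, we have $T\tilde G(z)\le z-c'e^z$ for all $z\le0$.

Finally, let $G=\tilde G\,\mathbf 1_{(-\infty,a_1)}$. This does not decrease the integral. For $z\le0$, it raises $T\tilde G(z)$ by at most $|\tilde G(0)|e^{z-a_1}$. All the requirements hold once $a_1$ is large. ∎

### C.2. Proof of Corollary 4.4

The statement on RI strategies is Theorem 4.3 with $t=1$ and $\|v\|^2=1/n$.

For IU, normalize the budgets to $1$, so that the draws are uniform on $[0,2/n]$. For $x<1$,
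$$F_i(x)=\mathbb E\min\Big\{1,\frac{nx(S-Z_i)}{2(1-x)}\Big\}\le\min\Big\{1,\frac{(n-1)x}{2(1-x)}\Big\}\le\frac{(n+1)x}2.$$
The last bound is trivial at $x=1$. So no opponent wins more than $(n+1)/2$ battlefields in expectation.

Conversely, fix $\vartheta\in(1/2,1)$ and bid $1/k$ on $k=\lceil\vartheta n\rceil$ battlefields. Ties have probability zero. By Hoeffding's inequality, the truncation at $1$ has an exponentially small effect. The expected number of wins is
$$\frac{k(n-1)}{2(k-1)}-o(1)=\frac n2-\frac12+\frac1{2\vartheta}+o(1).$$
Let $\vartheta\downarrow1/2$. ∎

## Appendix D. Proof of Results in Section 5

Let $\Xi$ be the logistic variable with $\mathbb P(\Xi>z)=\alpha/(\alpha+(1-\alpha)e^z)$, and put $\theta=e^{\Xi/R}$. A bid $x$ of A on battlefield $i$ earns the share
$$\mathbb EF_i^B(x\theta)\quad\text{under }\mu^R,\qquad\mathbb EF_i^B(x+\Xi/R)\quad\text{under }\nu^R.\tag{D.1}$$
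At $x=0$, the first expression is an upper bound. For B, exchange the players and replace $\Xi$ by $-\Xi$.

Both lower bounds use the following deviations.

**Lemma D1.** *There is $c_2\in(0,1/2)$ such that the following holds in the setting of Proposition 3.1, when $\mathcal E$ is small enough. For every $\mathcal Z\subset[n]$ with $|\mathcal Z|\le c_2n$, player $P$ has a mixed strategy that spends her whole budget and:*

- *bids $0$ on $\mathcal Z$ and on at most $Cn\mathcal E$ further battlefields;*
- *on every other battlefield, has a bid in $[c/n,\tfrac23\beta_i^{-P}]$ with density at most $Cn$.*

*Proof.* By (3.2), at most $Cn\mathcal E$ indices have $\beta_i^{-P}<b_i/2$. Remove these and $\mathcal Z$, and call the remaining set $I$. By (3.3), for small $c_2$ and $\mathcal E$,
$$\vartheta:=X_P\Big/\sum_{i\in I}\beta_i^{-P}\in[c,3/5].$$
Choose $s_i\in\{1,-1,-2\}$ with $\sum_{i\in I}s_i=0$. On $i\in I$, bid $\vartheta\beta_i^{-P}+s_iU$, where $U$ is uniform on $[0,c'/n]$ and $c'$ is a small constant. ∎

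### D.1. Proof of Theorem 5.1

*(i)* By (D.1), Lemma B2 applies with $a_A=\mathbb E\theta$ and $a_B=\mathbb E\theta^{-1}$. We may take $\varepsilon=C/n$ for IU, by Lemma B1, and $\varepsilon=0$ for the equilibria in (F2). For $R\ge2$,
$$0\le a_A+a_B-2=2\,\mathbb E[\cosh(\Xi/R)-1]\le C/R^2.$$

*(ii)* Let $\gamma>0$ be a small constant. We may assume $\mathcal E\le\gamma/R^2$, and we apply Proposition 3.1. Put $k_i(x)=\mathbb E(x\theta-\beta_i^B)_+/u_i^A$. Then
$$\mathbb EF_i^B(x\theta)=\ell_i^B(x\,\mathbb E\theta)-k_i(x)-\mathbb E(L_i^B-F_i^B)(x\theta).\tag{D.2}$$
Let $\Lambda^*=\sum_iv_i^A(1-p_i^B)+\lambda_AX_A\mathbb E\theta$.

*Step 1: The payoff of A.* At least half of the battlefields have $g_i\le C\gamma/R^2$. On these, for small $\gamma$, (3.2) gives $\beta_i^B\ge c/n$ and $\beta_i^A\ge(1-1/R)\beta_i^B$.

Let $R\ge4$ and $x\ge(1-2/R)\beta_i^B$. On the event $\Xi\ge8$, we have $x\theta\ge(1+2/R)\beta_i^B$. Hence $k_i(x)\ge c/R$. Since $k_i$ is nondecreasing and $F_i^A\le L_i^A$,
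$$\mathbb Ek_i(Y_i^A)\ge\frac1{u_i^B}\int_0^{\beta_i^A}k_i(x)\,dx\ge\frac c{R^2}.$$
By (D.2), the payoff of A is at most $\Lambda^*-c/R^2$, where $c$ does not depend on $\gamma$.

*Step 2: A deviation.* Let A use Lemma D1 with $\mathcal Z=\emptyset$. Relative to $\Lambda^*$, the zero bids lose at most $C\mathcal E$. For the other bids,
$$k_i(x)\le\mathbb E(2\theta/3-1)_+\le C(2/3)^R.$$
The last term of (D.2) averages to at most $Cnd_i^B\,\mathbb E\theta^{-1}\le Cg_i$. So the deviation earns at least $\Lambda^*-C\mathcal E-C(2/3)^R$, and
$$\mathcal E_\mu\ge(c-C\gamma)/R^2-C(2/3)^R.$$
Choose $\gamma$ small and then $R_0$ large. ∎

### D.2. Proof of Theorem 5.2

Now $\Xi$ is symmetric, and $\frac12e^{-z}\le\mathbb P(\Xi>z)\le e^{-z}$ for $z\ge0$.

*(i)* For $x\ge0$, we have $\mathbb E(x+\Xi/R)_+\le x+e^{-Rx}/R$. By (D.1) and Lemma B1, a bid $x$ of $P$ against $\mathrm{IU}_\delta$ earns at most
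$$1-q_i^{-P}+x/u_i^P+C\big(1/n+\delta^2+he^{-Rx}\big).$$
With $\delta=0$, Lemma B2 gives the bound for IU.

Next, put $x_0=2\ln(1/h)/R$. By Lemma B1, we can choose $C_0$ so that $F_i^{-P}=1-q_i^{-P}$ on $[0,2x_0]$ when $\delta=C_0h\ln(1/h)$. For small $h_0$, we have $\delta\le1$.

If $x\ge x_0$, then $he^{-Rx}\le h^3$. If $x<x_0$, the share is at most
$$1-q_i^{-P}+\mathbb P(\Xi>Rx_0)\le1-q_i^{-P}+h^2.$$
So Lemma B2 applies with $a_A=a_B=1$ and $\varepsilon=C(1/n+\delta^2)$. By Lemma B1, it applies with the same parameters in the GCB game.

*(ii)* Let $1\le\tau\le\ln(1/h)$, put $\varepsilon=\tau^2h^2$, and suppose $\mathcal E\le\varepsilon$. Apply Proposition 3.1.

*Step 1: Zero bids are profitable for A.* At least half of the battlefields have $g_i\le C\varepsilon$. On these, (3.2) and (3.4) give $p_i^A\le(1+t)/2<1$. The definition of $g_i$ then gives $1-p_i^B\le C\varepsilon$ and $d_i^B\le C\varepsilon/n$.

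Let $y=C_1\sqrt\varepsilon/n=C_1\tau/R$, where $C_1\ge1$ is a large constant. For small $h_0$, we have $y\le\beta_i^B$, and
$$yF_i^B(y)\ge\int_0^yF_i^B\ge\frac{y^2}{2u_i^A}-d_i^B\ge\frac{y^2}{4u_i^A}.$$
Thus $F_i^B(y)\ge ch$. By (D.1), a zero bid earns at least $che^{-C_1\tau}$, whereas $\ell_i^B(0)\le C\varepsilon$.

*Step 2: Deviations.* Let A use Lemma D1, with $\mathcal Z$ consisting of $\lfloor c_2n\rfloor$ of these battlefields. Let B use it with $\mathcal Z=\emptyset$.

For a positive bid $x$ of $P$, the point $x+\Xi/R$ leaves $[0,\beta_i^{-P}]$ only if $|\Xi|\ge c/h$. Also, $\mathbb E\Xi=0$ and $|\ell_i^{-P}(x+\Xi/R)|\le1+Ch|\Xi|$. Averaging over $x$, whose density is at most $Cn$, the share is at least
$$\mathbb E\,\ell_i^{-P}(x)-Cnd_i^{-P}-Ce^{-c/h}.$$

Sum over the battlefields, using (3.2) and $e^{-c/h}\le C\varepsilon$. With $\Lambda_P$ as in (A.1), the logit game has
$$\mathrm{BR}_A\ge\Lambda_A+che^{-C_1\tau}-C\varepsilon,\qquad\mathrm{BR}_B\ge\Lambda_B-C\varepsilon.$$
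Both games are constant-sum, so $\Lambda_A+\Lambda_B\ge1$ and $\mathcal E_\nu=\mathrm{BR}_A+\mathrm{BR}_B-1$. We have proved
$$\mathcal E\le\tau^2h^2\quad\Longrightarrow\quad\mathcal E_\nu\ge che^{-C_1\tau}-C\tau^2h^2.$$

*Step 3: Conclusion.* Taking $\tau=1$ shows that $\mathcal E\le h^2$ implies $\mathcal E_\nu\ge ch$, for small $h_0$.

Now take $\tau=\ln(1/h)/(2C_1)$. Either $\mathcal E>h^2\ln^2(1/h)/(4C_1^2)$, or
$$\mathcal E_\nu\ge ch^{3/2}-Ch^2\ln^2(1/h)\ge h^2\ln^2(1/h)$$
for small $h_0$. In both cases, $\mathcal E+\mathcal E_\nu\ge ch^2\ln^2(1/h)$. ∎
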